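# Matrix Completion without Overlap: Hidden Anchors, Surrogate Propensities, and Bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix completion is the task of recovering a matrix from noisy observations of a few entries. When entries are missing not at random, the probabilities of observation are unknown, depend on the matrix, and may be zero. I show that recovery remains possible under two conditions: some unknown rows, called anchors, sample every column at rate at least $p$ and represent the other rows; and each other row samples its own representative set of columns. I give polynomial time algorithms that need no model of the probabilities, no knowledge of the anchors, and no spectral gap. For an $n\times n$ matrix with bounded embeddings, effective rank $r$, and coverage constant $K$, the mean square error is $O(K^2r\log^2 n/(np))$. For fixed $K$, this matches the minimax rate of uniform sampling up to logarithms. When there are also anchor columns, the operator norm error is $O(K\sqrt{n/p}\,\log n)$ with no restriction on rank. A lower bound shows that this rate is optimal in $K$, $n$, and $p$ up to the logarithm.

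## 1 Introduction

*Overlap* is the assumption that every entry of a matrix has some chance of being observed. Most guarantees for noisy matrix completion rely on it, yet it fails whenever a policy rules out certain combinations of row and column. The probabilities of observation, called *propensities*, are also rarely known, and they may depend on the same latent factors as the entries.

Consider a recommender system. Most users see only a personal catalog, chosen on the basis of their tastes, and they rate its items at very uneven rates. A few users browse everything. Everyone rates a small fraction of the items, so the data reveal neither the catalogs nor the identities of the broad users. Moreover, the singular values of the rating matrix decay gradually, with no gap between signal and noise.

This example combines three difficulties: arbitrary unknown propensities, no overlap, and no spectral gap. Each has its own literature, reviewed in Section 2. Those literatures leave open whether an efficient algorithm can attain the rate of uniform sampling when all three are present. I answer this question affirmatively. The contributions are of three kinds.

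**Conceptual.** The propensities cannot be estimated, because each governs a single coin flip. I replace them with *surrogate propensities*. These are computable numbers, possibly far from the truth, for which the reweighted data behave as if they were the true sampling rates. I replace overlap with coverage constants that compare covariances, one constant for each row.

**Algorithmic.** I choose the surrogates one row at a time, subject to a quadratic constraint built from the earlier rows. The constraint guarantees small bias whatever is chosen. By independence across rows, the true propensities, suitably truncated, satisfy it. Each row can therefore choose its most informative surrogate without harming the others. A ridge regression then extrapolates to the unseen columns.

**Statistical.** I prove a finite sample oracle inequality that holds for every propensity matrix. It adapts to the spectrum and to the coverage of each row. With anchor columns, I prove an operator norm bound, which controls all subgroup means uniformly. I also prove lower bounds for both results.

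Section 2 reviews earlier work, Section 3 states the model, and Section 4 presents the algorithms. Sections 5 and 6 give upper and lower bounds, and Section 7 lists open questions. All proofs are in the appendices.

## 2 Related work

One literature assumes overlap and allows unknown propensities. Klopp (2014) obtains fast rates whose constants grow with the nonuniformity of sampling. Ma and Chen (2019), Mao, Wong, and Chen (2021), Bhattacharya and Chatterjee (2022), and Chen, Niu, Xu, and Zhu (2026) impose structure on the propensities. Cheng and Ge (2018) and Kelner et al. (2024) complete incoherent low rank matrices when an adversary adds entries to a uniform sample. Their algorithms run in nearly linear time, which mine do not.

The closest work in that literature is Wang, Wong, Mao, and Chan (2021). Like Cheng and Ge, they choose weights on the observed entries that approximate the all ones matrix in operator norm. They control the bias by a factorization norm, as do Heiman, Schechtman, and Shraibman (2014). I use the same bias inequality. Without overlap, such weights need not exist, so the matrix to be approximated must itself be learned.

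A second literature drops overlap and extrapolates from fully observed blocks (Cai, Cai, and Zhang, 2016; Bai and Ng, 2021; Agarwal, Dahleh, Shah, and Shen, 2023; Yan and Wainwright, 2024). These results need strong factors or a spectral gap. Simchowitz, Gupta, and Zhang (2023) allow gradual decay for one missing block, under a change of covariance condition. They treat general covariate spaces. Their method uses empirical risk minimization and samples from the anchor block, and it has no guarantee of efficiency or rate optimality. My coverage constants extend their condition to a different catalog for every row. The constants also resemble the relative condition numbers of Liu, Liu, Yuan, and Wang (2018).

I borrow several other techniques. A *bridge* expresses a quantity that depends on latent variables through proxies for them (Miao, Geng, and Tchetgen Tchetgen, 2018). Singh (2020) and Mastouri et al. (2021) estimate bridges by ridge regression on features learned in a first stage, and Algorithm 2 has this form. Regression on denoised rows appears in Amjad, Shah, and Shen (2018), and the denoising step is singular value thresholding (Chatterjee, 2015). Algorithm 3 is a regularized skeleton approximation (Goreinov, Tyrtyshnikov, and Zamarashkin, 1997). Lemma 2 uses the potential of matrix multiplicative weights (Arora and Kale, 2007). To my knowledge, the sequential construction of surrogate propensities and the resulting guarantees are new.

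## 3 Learning problem

### 3.1 Observations

The target is $M\in\mathbb R^{m\times n}$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. I write $M_i\in\mathbb R^n$ for its $i$th row, viewed as a column vector. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\odot$ the elementwise product. For a set $S$, the matrix $I_S$ is the diagonal projection onto its coordinates. The letters $c$ and $C$ denote positive absolute constants.

**Assumption 1 (Bounded embeddings).** $M_{ij}=\langle f_i,g_j\rangle$ for vectors $f_i,g_j$ in the unit ball of a Hilbert space.

**Assumption 2 (Sampling).**

1. The indicators $D_{ij}\sim\mathrm{Bernoulli}(\pi_{ij})$ are independent.
2. The outcomes are $Y_{ij}=M_{ij}+\varepsilon_{ij}$. The errors are independent of each other and of $D$, with $\mathbb E e^{t\varepsilon_{ij}}\le e^{t^2/2}$ for all $t\in\mathbb R$.
3. The analyst sees $D$ and $D\odot Y$.

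The matrix $\pi\in[0,1]^{m\times n}$ is unknown and unrestricted. It may be any function of $M$.

### 3.2 Coverage

The analyst chooses a level $p\in(0,1]$. Put $N=m+n$ and $\tau=\sqrt{N/p}$, which is the operator norm noise level of uniform sampling at rate $p$. Define the truncated propensities, the anchor rows, and the anchor columns by

$$a^*_{ij}=\min\{\pi_{ij}/p,1\},\qquad S=\{i:\min_j\pi_{ij}\ge p\},\qquad T=\{j:\min_i\pi_{ij}\ge p\}.$$

None of these is known.

**Definition 1 (Coverage constants).** $K_S$, $K_T$, and $K_1,\dots,K_m$ are the smallest numbers in $[1,\infty)$ such that

$$\begin{aligned}
M^\top M&\preceq K_S\,(M^\top I_SM+\tau^2I),\\
MM^\top&\preceq K_T\,(MI_TM^\top+\tau^2I),\\
MM^\top&\preceq K_i\,(M\operatorname{diag}(a_i^*)M^\top+\tau^2I).
\end{aligned}$$

The constant $K_S$ measures how well the anchors represent all rows. The constant $K_i$ measures how well the columns available to row $i$ represent all columns. The term $\tau^2I$ exempts directions below the noise level. All the constants are finite, they do not increase when $p$ is lowered, and $K_i\le K_T$. Three cases illustrate the definition.

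1. *Overlap.* If $\pi_{ij}\ge p$ everywhere, all the constants equal one, however uneven $\pi$ is.
2. *Personal catalogs.* If $\sum_i f_i\otimes f_i\preceq K\sum_{i\in S}f_i\otimes f_i$, then $K_S\le K$. If row $i$ samples a catalog $J_i$ at rate at least $p$ and $\sum_jg_j\otimes g_j\preceq K\sum_{j\in J_i}g_j\otimes g_j$, then $K_i\le K$. The catalogs need not share any column.
3. *Missing block or staggered adoption.* Here all catalogs contain a common set of columns, such as the periods before any treatment. If that set satisfies the preceding inequality, then $K_T\le K$.

### 3.3 Effective rank

Define the effective rank

$$d(M)=\sum_j\min\{\sigma_j^2/\tau^2,1\}.$$

It never exceeds the rank. Suppose $m=n$ and $np\ge1$. If $\sigma_j\le nj^{-b}$ with $b\ge1$, then $d(M)\le C(np)^{1/(2b)}$. With no decay condition, Assumption 1 gives $\sum_j\sigma_j\le n$, and hence $d(M)\le\sqrt{np}$.

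## 4 Algorithm

### 4.1 Surrogate propensities

Let $W$ be a matrix of weights supported on the observed entries, and let $A\in[0,1]^{m\times n}$. Then

$$W\odot Y=A\odot M+(W-A)\odot M+W\odot\varepsilon. \tag{1}$$

Under Assumption 1, the second term on the right has operator norm at most $\|W-A\|$. If that norm is small, the data provide a noisy copy of $A\odot M$ with $A$ known. I call such an $A$ a matrix of surrogate propensities.

The difficulty is to choose an informative $A$. The rows share the single budget $\|W-A\|\lesssim\tau$, and there is generally no largest feasible $A$. For example, any $\lfloor1/p\rfloor$ rows can pose as anchors using zero weights. A global program may therefore spend the budget on the wrong rows. I instead give each row its own constraint.

Fix a failure probability $\delta\in(0,1)$ and set

$$\ell=\log(3N^2/\delta),\qquad s=16\ell\tau,\qquad \eta=p/(14n).$$

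For a positive semidefinite $Z\in\mathbb R^{n\times n}$, define

$$P(Z)=\frac{\exp(\eta Z)}{\operatorname{tr}\exp(\eta Z)},\qquad Q(Z)=P(Z)+\frac{\ell}{n}I.$$

**Definition 2 (Admissibility).** A pair $(w,a)\in\mathbb R^n\times[0,1]^n$ is *admissible* for row $i$ at $Z$ if $w_j=0$ whenever $D_{ij}=0$, and

$$(w-a)^\top Q(Z)(w-a)\le 14\ell/p.$$

The matrix $Z$ will record the imbalance of the earlier rows. The constraint is strictest in the directions where that imbalance is largest.

### 4.2 Anchors

The first stage finds rows for which the all ones vector $\mathbf 1$ can serve as a surrogate.

**Algorithm 1 (Anchor discovery).** Start with $Z=0$, $\hat S=\varnothing$, and $W=0$.

1. For $i=1,\dots,m$, let $O$ be the set of observed columns in row $i$, and let $Q=Q(Z)$. Set $w_O=(Q_{OO})^{-1}(Q\mathbf 1)_O$ and $w_j=0$ for $j\notin O$.
   - If $(w,\mathbf 1)$ is admissible, add $i$ to $\hat S$, set row $i$ of $W$ to $w$, and add $(w-\mathbf 1)(w-\mathbf 1)^\top$ to $Z$.
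   - Otherwise change nothing.
2. Return $\hat S$ and the matrix $B\in\mathbb R^{m\times n}$ obtained from $W\odot Y$ by deleting the singular values that are at most $2s$.

The vector $w$ minimizes $(w-\mathbf 1)^\top Q(w-\mathbf 1)$ over vectors supported on $O$. A row is thus accepted whenever some admissible pair has $a=\mathbf 1$.

### 4.3 Bridges

The rows of $B$ are proxies for the latent column embeddings. The second stage writes each remaining row approximately as $B^\top\alpha_i$ and estimates the bridge $\alpha_i$ by ridge regression.

**Algorithm 2 (Completion).** Run Algorithm 1. For $i\in\hat S$, set $\hat M_i=B_i$ and $\hat K_i=1$. Reset $Z=0$. For each $i\notin\hat S$ in increasing order:

1. Maximize $\theta\in[0,1]$ over pairs $(w,a)$ admissible for row $i$ at $Z$, subject to
$$\theta BB^\top\preceq B\operatorname{diag}(a)B^\top+s^2I.$$
Let $(w_i,a_i,\theta_i)$ be a feasible point that attains at least half the maximum.
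2. Add $(w_i-a_i)(w_i-a_i)^\top$ to $Z$.
3. Set $\hat K_i=1/\theta_i$ and
$$\hat M_i=B^\top\{B\operatorname{diag}(a_i)B^\top+s^2I\}^{-1}B\,(w_i\odot Y_i).$$

Step 1 is a semidefinite program with at most $2n+1$ variables and a bounded feasible set. Its value is at least $s^2/(s^2+\|B\|^2)$, as the choice $w=a=0$ shows. It can therefore be solved within a factor of two in polynomial time. I take the solver to be deterministic. The other steps are linear algebra, which I treat as exact.

When there are anchor columns as well, the second stage has a closed form.

**Algorithm 3 (Two sided completion).** Run Algorithm 1 to obtain $B$. Run it on the transposed data to obtain a set of columns $\hat T$ and a matrix $F^\top$. With $X=BI_{\hat T}$, return

$$\tilde M=F(X^\top X+s^2I)^{-1}X^\top B.$$

Besides the data, the only inputs to these algorithms are $p$ and $\delta$.

## 5 Consistency

### 5.1 Anchors

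**Theorem 1 (Anchor discovery).** Under Assumptions 1 and 2, with probability at least $1-\delta/2$,

$$S\subseteq\hat S,\qquad \|B-I_{\hat S}M\|\le3s,\qquad \operatorname{rank}B\le\#\{j:\sigma_j>s\}.$$

Every anchor is found, however few anchors there are. Other rows may also be accepted, but the error bound covers them too.

### 5.2 Completion

**Theorem 2 (Oracle inequality).** Under Assumptions 1 and 2, with probability at least $1-\delta$, we have $\hat K_i\le112K_i$ for every $i$, and

$$\sum_{i=1}^m\frac{\|\hat M_i-M_i\|^2}{\hat K_i(K_S+\hat K_i)}\le400\sum_j\min\{\sigma_j^2,s^2\}.$$

The theorem places no condition on $\pi$. A poorly covered row receives a small weight in the sum, and it does not weaken the guarantee for the other rows. The numbers $\hat K_i$ are observable, so they also serve as diagnostics. Since $\min\{\sigma_j^2,s^2\}\le256\ell^2\min\{\sigma_j^2,\tau^2\}$, the next result is immediate.

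**Corollary 1 (Mean square error).** Let $m=n$. On the event of Theorem 2, for every $K\ge K_S$,

$$\frac1{n^2}\sum_{i:K_i\le K}\|\hat M_i-M_i\|^2\le CK^2\ell^2\,\frac{d(M)}{np}.$$

Apart from the factor $K^2\ell^2$, the rate is $r/(np)$ for rank $r$. It is $(np)^{-1+1/(2b)}$ under polynomial decay, and $(np)^{-1/2}$ with no decay condition. One estimator attains all three.

### 5.3 Subgroup means

**Theorem 3 (Operator norm).** Under Assumptions 1 and 2, with probability at least $1-\delta$,

$$\|\tilde M-M\|\le C\sqrt{K_SK_T}\;\ell\tau.$$

Consequently, for all nonempty sets $U$ of rows and $V$ of columns,

$$\Big|\frac1{|U||V|}\sum_{i\in U,\,j\in V}(\tilde M_{ij}-M_{ij})\Big|\le\frac{C\sqrt{K_SK_T}\;\ell\tau}{\sqrt{|U||V|}}.$$

Suppose $m=n$ and $K_S,K_T\le K$. Every subgroup that contains a fixed fraction of the rows and columns has its mean estimated at rate $K\ell/\sqrt{np}$. This holds even if the subgroup is never observed, and whatever the rank of $M$.

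## 6 Optimality

For $m=n$, let $\mathcal C(K,r)$ be the set of models that satisfy Assumptions 1 and 2, $K_S,K_T\le K$, and $d(M)\le r$. In this class $K_i\le K$ for every $i$, so Corollary 1 covers the whole matrix.

**Theorem 4 (Lower bounds).** Let $\check M$ be any estimator.

1. If $r$ is an integer with $1\le r\le\sqrt{np}$, then some model in $\mathcal C(1,r)$ with $\pi\equiv p$ has
$$n^{-2}\,\mathbb E\|\check M-M\|_F^2\ge c\,r/(np).$$
2. Suppose $n$ is even, $np\ge\log(2n)$, and $2\le K\le\sqrt{np}$. Then for some model in $\mathcal C(K,2)$, with probability at least $1/4$, the mean of $\check M-M$ over the lower right $\frac n2\times\frac n2$ block has magnitude at least $K/(72\sqrt{np})$. On that event,
$$\|\check M-M\|_F\ge\|\check M-M\|\ge\frac{K}{144}\sqrt{n/p}.$$

Part 1 is a standard bound, included to verify that its construction lies in the class. It shows that Corollary 1 is minimax optimal up to logarithms for fixed $K$. Part 2 shows that Theorem 3 is minimax optimal jointly in $K$, $n$, and $p$, up to the factor $\ell$. It also shows that the exponent of $K$ in Corollary 1 cannot be lowered.

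Part 2 holds even without noise. As in Robins and Ritov (1997), the argument lets unknown propensities conceal a shift in a mean. Extrapolation then multiplies that shift by $K$.

## 7 Conclusion

Hidden anchors and covariance coverage suffice to complete a matrix in polynomial time at nearly the rate of uniform sampling. Neither overlap, nor a propensity model, nor a spectral gap is needed.

Several questions remain. When $K$ and $r$ both grow, my bounds place the minimax mean square error between $(K^2+r)/(np)$ and $K^2r/(np)$, up to logarithms. The guarantees hold for every choice of $p$, but I do not give a rule that selects the best one. I also do not bound the error of individual entries.

## Appendix A: Balancing proof

This appendix quotes two tail bounds and then proves three properties of admissibility. Admissible pairs are balanced, the true propensities are admissible, and balance implies accuracy.

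### A.1 Probability lemma

**Lemma 1 (Tropp, 2012, Theorems 1.6 and 1.5).**

1. Let $X_j\in\mathbb R^n$ be independent and centered, with $\|X_j\|\le b$ and $\sum_j\mathbb E\|X_j\|^2\le v$. Then
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le(n+1)\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$
2. Let $W\in\mathbb R^{m\times n}$ be fixed, with all squared row and column norms at most $v$. Then $\mathbb P(\|W\odot\varepsilon\|\ge t)\le Ne^{-t^2/(2v)}$.

Tropp states the second bound for Gaussian and Rademacher variables. Its proof uses only the inequality $\mathbb Ee^{\varepsilon_{ij}H}\preceq e^{H^2/2}$ for symmetric $H$. That inequality follows from Assumption 2 by diagonalizing $H$.

### A.2 Admissibility

**Lemma 2 (Balance).** Start with $Z=0$ and visit distinct rows in turn. At each, choose an admissible pair $(w_i,a_i)$ and add $(w_i-a_i)(w_i-a_i)^\top$ to $Z$. Let $W$ and $A$ have these rows, and zero rows elsewhere. Then $\|W-A\|\le6\sqrt\ell\,\tau$.

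*Proof.* Consider one step and write $x=w_i-a_i$. Admissibility gives $\eta\|x\|^2\le1$ and $\eta\,x^\top P(Z)x\le\ell/n$. Since $e^u\le1+2u$ on $[0,1]$, we have $\exp(\eta xx^\top)\preceq I+2\eta xx^\top$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$ for symmetric $H,H'$. Hence

$$\operatorname{tr}e^{\eta(Z+xx^\top)}\le\{1+2\eta\,x^\top P(Z)x\}\operatorname{tr}e^{\eta Z}\le e^{2\ell/n}\operatorname{tr}e^{\eta Z}.$$

The trace starts at $n$, and there are at most $m$ steps. The final matrix $Z=(W-A)^\top(W-A)$ therefore satisfies $\eta\|Z\|\le\log n+2m\ell/n$. It follows that $\|Z\|\le28\ell\tau^2$. ∎

**Lemma 3 (The truth is admissible).** Fix $i$. Let $Z\succeq0$ be a function of the data in the other rows. With probability at least $1-(N+1)e^{-\ell}$, there is a $w$ such that $(w,a_i^*)$ is admissible for row $i$ at $Z$.

*Proof.* Condition on the other rows. Write $a=a_i^*$ and $P=P(Z)$, so that $0\preceq P\preceq I$ and $\operatorname{tr}P=1$. If $np<\ell$, then $w=0$ works, because $a^\top Q(Z)a\le n+\ell\le2\ell/p$. So suppose $np\ge\ell$.

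Independently keep each observed entry $(i,j)$ with probability $\min\{p/\pi_{ij},1\}$. This gives independent variables $\xi_j\le D_{ij}$ with $\xi_j\sim\mathrm{Bernoulli}(pa_j)$. Let $J=\{j:P_{jj}>p/\ell\}$, so that $|J|\le\ell/p$. Set $w_j=0$ on $J$ and $w_j=\xi_j/p$ off $J$. With $u_j$ denoting the standard basis vectors,

$$P^{1/2}(w-a)=-P^{1/2}I_Ja+\sum_{j\notin J}X_j,\qquad X_j=(\xi_j/p-a_j)P^{1/2}u_j.$$

The first term has norm at most $\sqrt{|J|}\le\sqrt{\ell/p}$. The $X_j$ are independent and centered, with

$$\|X_j\|\le\frac{\sqrt{P_{jj}}}{p}\le\frac1{\sqrt{p\ell}},\qquad\sum_{j\notin J}\mathbb E\|X_j\|^2\le\sum_j\frac{P_{jj}}p=\frac1p.$$

Apply Lemma 1 with $t=2\sqrt{\ell/p}$, for which the exponent is $-6\ell/5$. Except with probability $Ne^{-\ell}$, we obtain $(w-a)^\top P(w-a)\le9\ell/p$.

Next, $\mathbb E\exp(\sum_j\xi_j)\le e^{2np}$. By Markov's inequality, $\sum_j\xi_j\le4np$ except with probability $e^{-2np}\le e^{-\ell}$. In that case

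$$\|w-a\|^2\le n+p^{-2}\sum_j\xi_j\le5n/p.$$

Adding the two bounds gives $(w-a)^\top Q(Z)(w-a)\le14\ell/p$. ∎

### A.3 Accuracy

**Lemma 4 (Balance implies accuracy).** Let $W$ and $A\in[0,1]^{m\times n}$ be fixed, with $\|W-A\|\le6\sqrt\ell\,\tau$. With probability at least $1-Ne^{-\ell}$ over the errors in the nonzero rows of $W$,

$$\|W\odot Y-A\odot M\|\le s.$$

*Proof.* Fix an orthonormal basis for the span of the embeddings. Let $f^{(t)}\in\mathbb R^m$ and $g^{(t)}\in\mathbb R^n$ collect their $t$th coordinates. For unit vectors $x$ and $y$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}
x^\top\{(W-A)\odot M\}y&=\sum_t(x\odot f^{(t)})^\top(W-A)(y\odot g^{(t)})\\
&\le\|W-A\|\Big(\sum_ix_i^2\|f_i\|^2\Big)^{1/2}\Big(\sum_jy_j^2\|g_j\|^2\Big)^{1/2}\le6\sqrt\ell\,\tau.
\end{aligned}$$

Every row and column of $W$ has norm at most $\|W-A\|+\sqrt N\le7\sqrt\ell\,\tau$. By Lemma 1, $\|W\odot\varepsilon\|\le10\ell\tau$ except with probability $Ne^{-\ell}$. Substitute both bounds into (1). ∎

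## Appendix B: Consistency proof

Write $\mathcal R=\sum_j\min\{\sigma_j^2,s^2\}$ and $k=\#\{j:\sigma_j>s\}$, so that $ks^2\le\mathcal R$. Since $m\le N-1$, the choice of $\ell$ gives

$$\{m(N+1)+N\}e^{-\ell}\le\delta/2. \tag{2}$$

### B.1 Anchors

*Proof of Theorem 1.* When Algorithm 1 reaches row $i$, the matrix $Z$ depends only on the earlier rows. If $i\in S$, then $a_i^*=\mathbf 1$. By Lemma 3, all anchors are accepted except with probability $m(N+1)e^{-\ell}$.

Let $A$ have rows $\mathbf 1$ on $\hat S$ and zero rows elsewhere. Both $W$ and $A$ are functions of $D$. Conditional on $D$, Lemmas 2 and 4 give $\|W\odot Y-I_{\hat S}M\|\le s$ except with probability $Ne^{-\ell}$. By (2), both events hold with probability at least $1-\delta/2$.

Thresholding changes $W\odot Y$ by at most $2s$ in operator norm, so $\|B-I_{\hat S}M\|\le3s$. Weyl's inequality gives $\sigma_{k+1}(W\odot Y)\le\sigma_{k+1}(M)+s\le2s$. Hence $\operatorname{rank}B\le k$. ∎

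### B.2 Bridges

**Lemma 5 (Approximate bridge).** On the event of Theorem 1, there are matrices $L$ and $E$ with $M=LB+E$ and

$$\|L\|\le\sqrt{19K_S},\qquad\|E\|\le s\sqrt{19K_S},\qquad s^2\|L\|_F^2+\|E\|_F^2\le38K_S\mathcal R.$$

*Proof.* Let $\Gamma=B^\top B+s^2I$. Define $L=M\Gamma^{-1}B^\top$ and $E=s^2M\Gamma^{-1}$, so that $M=LB+E$. Since $S\subseteq\hat S$ and $\tau\le s$, every $x$ satisfies

$$\|Mx\|^2\le K_S(\|I_{\hat S}Mx\|^2+s^2\|x\|^2)\le K_S(2\|Bx\|^2+19s^2\|x\|^2).$$

Thus $M^\top M\preceq19K_S\Gamma$. The first two bounds follow from $\|\Gamma^{-1/2}B^\top\|\le1$ and $\|\Gamma^{-1/2}\|\le1/s$.

We also have $2\Gamma\succeq M^\top M/(19K_S)+s^2I$. Therefore

$$s^2\|L\|_F^2+\|E\|_F^2=s^2\operatorname{tr}(M\Gamma^{-1}M^\top)\le\sum_j\frac{2s^2\sigma_j^2}{\sigma_j^2/(19K_S)+s^2}\le38K_S\mathcal R.\qquad∎$$

### B.3 Main results

*Proof of Theorem 2.* The proof has five steps.

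**1. The truth remains admissible in the second stage.** Fix $i$. Consider the run that skips row $i$ in both stages and keeps all constants unchanged. Let $Z^{(i)}$ be its second stage state after the rows with indices below $i$. This matrix is a function of the other rows alone, so Lemma 3 applies to it.

A row rejected by Algorithm 1 changes neither $Z$, nor $W$, nor $\hat S$. If $i\notin\hat S$, the actual run therefore has the same $B$ as the run that skips $i$, and it reaches row $i$ in the second stage with state $Z^{(i)}$. Hence, except with probability $m(N+1)e^{-\ell}$, every $i\notin\hat S$ has an admissible pair with $a=a_i^*$.

**2. The reweighted data are accurate.** Let $W$ and $A$ collect the pairs chosen in Algorithm 2, with zero rows on $\hat S$. The set $\hat S$ is a function of $D$. Conditional on $D$ and on the errors in the rows of $\hat S$, the matrices $W$ and $A$ are fixed, and the remaining errors keep their distribution. By Lemmas 2 and 4, the matrix

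$$\Xi=W\odot Y-A\odot M$$

has $\|\Xi\|\le s$ except with probability $Ne^{-\ell}$. By (2), the events of Theorem 1, Step 1, and Step 2 hold together with probability at least $1-\delta$. The remaining steps are deterministic.

**3. Coverage transfers to $B$.** Fix $i\notin\hat S$ and let $\Lambda=\operatorname{diag}(a_i^*)^{1/2}$. For $x\in\mathbb R^m$, put $y=M^\top I_{\hat S}x$, so that $\|B^\top x-y\|\le3s\|x\|$. By the definition of $K_i$,

$$\begin{aligned}
\|B^\top x\|^2&\le2\|y\|^2+18s^2\|x\|^2\\
&\le2K_i\|\Lambda y\|^2+(2K_i+18)s^2\|x\|^2\\
&\le4K_i\|\Lambda B^\top x\|^2+(38K_i+18)s^2\|x\|^2.
\end{aligned}$$

So $\theta=1/(56K_i)$ is feasible with the pair from Step 1. It follows that $\hat K_i\le112K_i$.

**4. Rows outside $\hat S$.** Let $A_i=\operatorname{diag}(a_i)$ and $G_i=BA_iB^\top+s^2I$. Lemma 5 gives $M_i=B^\top L_i+E_i$, and by definition $w_i\odot Y_i=A_iM_i+\Xi_i$. Substituting into the estimator,

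$$\hat M_i-M_i=B^\top G_i^{-1}(BA_iE_i-s^2L_i)-E_i+B^\top G_i^{-1}B\,\Xi_i.$$

The constraint in Algorithm 2 gives $\|G_i^{-1/2}B\|^2\le\hat K_i$. Since $0\preceq A_i\preceq I$, we also have $\|G_i^{-1/2}BA_i\|\le1$ and $\|G_i^{-1/2}\|\le1/s$. Let $\Pi$ be the projection onto the row space of $B$. Then

$$\|\hat M_i-M_i\|\le\hat K_i^{1/2}\big(2\|E_i\|+s\|L_i\|\big)+\hat K_i\|\Pi\,\Xi_i\|.$$

Squaring and dividing,

$$\frac{\|\hat M_i-M_i\|^2}{\hat K_i(K_S+\hat K_i)}\le\frac{10}{K_S}\big(\|E_i\|^2+s^2\|L_i\|^2\big)+2\|\Pi\,\Xi_i\|^2.$$

The projection $\Pi$ is the same for all rows and has rank at most $k$. Hence $\sum_i\|\Pi\,\Xi_i\|^2=\|\Xi\Pi\|_F^2\le ks^2\le\mathcal R$. With Lemma 5, the rows outside $\hat S$ contribute at most $382\mathcal R$.

**5. Rows in $\hat S$.** Let $\Delta=B-I_{\hat S}M$. All its singular values are at most $3s$. Since $\operatorname{rank}B\le k$, we also have $\sigma_{j+k}(\Delta)\le\sigma_j$. Therefore

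$$\|\Delta\|_F^2\le18ks^2+\sum_{j>k}\sigma_j^2\le18\mathcal R.$$

The denominators in the theorem are at least one, so the total is at most $400\mathcal R$. ∎

*Proof of Theorem 3.* Apply Theorem 1 and Lemma 5 to the data and to their transpose. Put $\lambda=\sqrt{19K_S}$ and $\rho=\sqrt{19K_T}$, both of which exceed $4$. With probability at least $1-\delta$, we have $\|B-I_{\hat S}M\|\le3s$ and $\|F-MI_{\hat T}\|\le3s$, and there are matrices $L$ and $R$ with

$$\|L\|\le\lambda,\qquad\|M-LB\|\le\lambda s,\qquad\|R\|\le\rho,\qquad\|M-FR\|\le\rho s.$$

Both $X$ and $I_{\hat S}F$ lie within $3s$ of $I_{\hat S}MI_{\hat T}$. Define

$$\begin{aligned}
\Delta_1&=F-LX=(F-MI_{\hat T})+(M-LB)I_{\hat T},\\
\Delta_2&=B-XR=(B-I_{\hat S}M)+I_{\hat S}(M-FR)+(I_{\hat S}F-X)R.
\end{aligned}$$

Then $\|\Delta_1\|\le2\lambda s$ and $\|\Delta_2\|\le8\rho s$. It follows that $\|M-LXR\|\le\|M-LB\|+\|L\Delta_2\|\le9\lambda\rho s$.

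Let $H=(X^\top X+s^2I)^{-1}X^\top$. The singular value decomposition of $X$ gives

$$\|H\|\le1/(2s),\qquad\|HX\|\le1,\qquad\|XH\|\le1,\qquad\|XHX-X\|\le s/2.$$

Since $\tilde M=(LX+\Delta_1)H(XR+\Delta_2)$,

$$\tilde M-LXR=L(XHX-X)R+\Delta_1HXR+LXH\Delta_2+\Delta_1H\Delta_2.$$

The right side has norm at most $(\tfrac12+2+8+8)\lambda\rho s$. Hence $\|\tilde M-M\|\le28\lambda\rho s$. Testing against the indicator vectors of $U$ and $V$ gives the bound on subgroup means. ∎

## Appendix C: Optimality proof

*Proof of Theorem 4, part 1.* Take $\pi\equiv p$ and standard Gaussian errors. Choose $r$ disjoint groups of $\lfloor n/r\rfloor$ columns, and let $\mu^2=r/(np)$. For $\omega\in\{-1,1\}^{n\times r}$, set $M_{ij}=\mu\omega_{it}$ if column $j$ is in group $t$, and $M_{ij}=0$ if it is in no group.

Assumption 1 holds with $f_i=\mu\omega_i$ and with each $g_j$ a standard basis vector or zero, because $\mu^2r\le1$. The rank is at most $r$, so the model is in $\mathcal C(1,r)$.

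Two models that differ in one sign have Kullback–Leibler divergence $2\mu^2p\lfloor n/r\rfloor\le2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that any estimator of $\omega$ has expected Hamming error at least $cnr$ for some $\omega$. Estimate each sign by the sign of the corresponding group mean of $\check M$. Each mistake contributes at least $\mu^2\lfloor n/r\rfloor\ge1/(2p)$ to $\|\check M-M\|_F^2$. ∎

*Proof of Theorem 4, part 2.* I construct two mixtures of models, check that they lie in the class, and show that they generate the same data.

**1. Construction.** Let $h=n/2$ and

$$\mu=\frac1{6\sqrt{np}},\qquad t^2=\frac{K-1}2,\qquad q=\frac p{1+p}.$$

Let $G$ be an $n\times n$ matrix with independent $\mathrm{Bernoulli}(q)$ entries in its upper left $h\times h$ block and zeros elsewhere. Set $\pi_{ij}=1$ where $G_{ij}=1$. Set $\pi_{ij}=0$ on the lower right block, and $\pi_{ij}=p$ elsewhere. Take $\varepsilon=0$. For $\gamma\in\{1,3\}$, define

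$$M^{(\gamma)}=\mu\gamma\,vv^\top+E,\qquad v=\begin{pmatrix}\mathbf 1_h\\(t/\gamma)\mathbf 1_h\end{pmatrix},\qquad E=\mu(4-2\gamma)G.$$

The upper left block equals $\mu(4-\gamma)$ where $G_{ij}=1$, and $\mu\gamma$ elsewhere. The off-diagonal blocks equal $\mu t$. The lower right block equals $\mu t^2/\gamma$.

**2. Membership in the class.** Call $G$ *good* if each row has at most $2np$ ones. By the exponential Markov inequality, a given row fails with probability at most $e^{-np}$. So $G$ is good with probability at least $1-he^{-np}\ge3/4$. Fix a good $G$.

The rank one part of $M=M^{(\gamma)}$ has scalar embeddings of squared norm at most $\mu\max\{3,K/2\}\le1/4$. Factor $E=\pm2\mu G$ using the rows of $G$ and the standard basis, and rescale the two factors. This gives embeddings of squared norm at most $2\mu\sqrt{2np}<1/2$. Concatenating the two embeddings verifies Assumption 1.

Next, $\|E\|_F^2\le4\mu^2n^2p=n/9\le\tau^2$. Since $\sigma_{j+1}(M)\le\sigma_j(E)$, we have $d(M)\le2$.

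The anchors $S$ are the first $h$ rows. For every $x$,

$$\|(I-I_S)Mx\|^2=(t/\gamma)^2\|(I_SM-E)x\|^2\le2t^2\big(\|I_SMx\|^2+\tau^2\|x\|^2\big).$$

Thus $K_S\le1+2t^2=K$. The same argument applied to $M^\top$ gives $K_T\le K$.

**3. Indistinguishability.** Now average over all $G$, good or not. The entries of the data remain independent. Since $(1-q)p=q$, an entry of the upper left block is observed with value $\mu$ with probability $q$, and with value $3\mu$ with probability $q$. This is true for both values of $\gamma$. The observations in the other blocks do not depend on $\gamma$. The data therefore have the same law under the two mixtures.

The two means of the lower right block differ by

$$\tfrac23\mu t^2=\frac{\mu(K-1)}3\ge\frac K{36\sqrt{np}}.$$

Under one of the mixtures, the estimated mean misses by at least half this amount with probability at least $1/2$. The probability that $G$ is not good is at most $1/4$. Hence, for some good $G$, the miss has conditional probability at least $1/4$. Finally, $\|\check M-M\|$ is at least $h$ times the error in the block mean. ∎
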